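\documentclass[11pt,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Vol}{\mathrm{Vol}}

\begin{document}

\title{Error Exponents of Optimal Sensor Scheduling\\ in Massively Dense Networks with Coverage Holes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dense wireless sensor network often holds more measurements than its channel can deliver, so the sink has to choose which sensors to hear. We study the error of the best possible choice, for a bandlimited field with a white spectrum that is reconstructed by LMMSE filtering at a fixed signal-to-noise ratio. The sensor positions are i.i.d. Their density is bounded above and away from zero outside the coverage holes, whose boundary has measure zero. There are $1/\beta$ sensors per harmonic, and the sink collects $r\ge1$ times the Nyquist number of samples for the covered area. We let the number of harmonics go to infinity and then let $\beta\to0$. The mean square error of the best subset approaches that of a regular grid on the covered area. For one-dimensional fields we prove that the gap is $\beta^{\kappa+o(1)}$, with $\kappa=2$ for $1\le r<2$, $\kappa=8/3$ for $2\le r\le8/3$, and $\kappa=r$ for $r\ge8/3$. In dimension $d\ge2$ we prove that $\kappa=r/2^{d-1}$ for all $r$ above a threshold that depends only on $d$; below the threshold we give power-law bounds that do not match. The lower bounds hold for every rule that selects sensors from their positions.
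\end{abstract}

\section{Introduction}

In environmental monitoring, sensors scattered over a region measure a physical field and report to a sink, which estimates the field everywhere. The quality of the estimate depends on where the delivered samples lie. Obstacles leave some areas without sensors, fading disconnects other sensors, and the shared channel limits how many packets can get through.

Nordio and Chiasserini~\cite{NC} computed the asymptotic mean square error (MSE) of linear reconstruction when the delivered samples have i.i.d. positions. They showed that it exceeds $1-|\Ac|$, where $|\Ac|$ is the covered fraction of the region. They also showed that this floor is reached by massively dense networks, in which the ratio $\beta$ of harmonics to sensors tends to zero. In that limit, however, the number of delivered packets per harmonic grows without bound. If the channel carries a fixed number of packets and access to it ignores the sensor positions, adding sensors does not change the MSE at all.

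We ask how far this performance can be improved by choosing the sensors that transmit. Suppose that the channel carries $r\ge1$ times the Nyquist number of samples for the covered area, and let $\gamma$ be the signal-to-noise ratio of the measurements. The best conceivable asymptotic MSE is then that of a regular grid on the covered area,
\begin{equation}\label{eq:ideal}
\MSE_0=1-|\Ac|+\frac{|\Ac|}{1+\gamma r}.
\end{equation}
A random network contains no such grid, and we study how close its best subset comes. Under the assumptions of Section~\ref{sec:model} (white spectrum, fixed $\gamma$, sensor density bounded above and away from zero on $\Ac$, boundary of measure zero), we prove that in one dimension the gap is $\beta^{\kappa_1(r)+o(1)}$ as $\beta\to0$, where
\begin{equation}\label{eq:kappa1}
\kappa_1(r)=\begin{cases}2,&1\le r<2,\\ 8/3,&2\le r\le 8/3,\\ r,&r\ge8/3.\end{cases}
\end{equation}
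Thus the exponent jumps at twice the Nyquist rate, stays constant up to $r=8/3$, and then grows without bound. In dimension $d$ we prove that the exponent is $r/2^{d-1}$ once $r$ exceeds a threshold depending only on $d$. These exponents do not depend on the holes, on the sensor density or on $\gamma$.

Each range in~(\ref{eq:kappa1}) is attained by a different schedule. In the first, one polls a sensor close to each node of a grid. In the second, one polls two sensors placed almost symmetrically about each node of a coarser grid. In the third, one searches a large family of irregular patterns that are all exactly as good as the grid. Most of our work goes into proving that no other schedule does better.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} sets out the model. Section~\ref{sec:prelim} collects definitions and known tools. The results are stated in Section~\ref{sec:results} and applied to lossy networks in Section~\ref{sec:appl}. Section~\ref{sec:concl} concludes, and the appendices contain the proofs.

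\section{Related Work}\label{sec:related}

The spectra of Vandermonde matrices with i.i.d. nodes are studied in~\cite{RD,NC,TW}. The work closest to ours is that of Nordio, Chiasserini and Viterbo~\cite{NCV} on grids with independent jitter, where equally spaced sampling also serves as the benchmark. Their second moment formula gives an eigenvalue variance that is quadratic in the jitter. Polling the sensor nearest to each grid node produces jitter of order $\beta^{1/d}$, so the exponent $2/d$ in Theorem~\ref{th:ach} is essentially known. Dong, Tong and Sadler~\cite{DTS} compared deterministic scheduling with random access in dense networks, for a different field model and the maximum distortion. We know of no earlier exponent larger than $2/d$ for our problem, and of no positive lower bound on the gap that covers all schedules.

General subset selection methods, such as spectral sparsification~\cite{BSS} and the rounding of experimental designs~\cite{ALSW}, guarantee an accuracy that is governed by the oversampling ratio. At fixed $r$, these guarantees do not improve as the pool grows. Thinning algorithms~\cite{CGSDM,EJJ} select sample points to reduce discrepancy or integration error, with guarantees that improve as more points are kept. Here the number of points kept per harmonic is fixed, and only the pool grows.

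Point sets whose Fourier transform vanishes on a punctured neighborhood of the origin are called stealthy in statistical physics. The count of constraints against degrees of freedom, and the resulting rigidity of one-dimensional patterns for $r<2$, are known there~\cite{FPSS,TZS}. See~\cite{Bj} for the link with exact sampling and~\cite{LK} for constructions that move points. In our problem the points cannot be moved.

Our proofs borrow several ideas. Symmetric pairs are the antithetic variates of Hammersley and Morton~\cite{HM}. The third schedule rests on the spread lemma~\cite{ALWZ,FKNP}, for which we follow the proof of Mossel, Niles-Weed, Sun and Zadik~\cite{MNSZ}. Fourier estimates of the probability that a random set is a design appear in~\cite{KLP}. Lemma~\ref{lem:hermite} is a periodic form of classical results on nonharmonic Fourier series~\cite{Ingham,Kahane,Ullrich}.

\section{Network Model}\label{sec:model}

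We use the field model of~\cite{NC}. The field lives on $\mathcal H=[-\frac12,\frac12)^d$ and has $N=n^d$ harmonics. The $m$ sensors that can reach the sink have i.i.d. positions with density $f$. We assume throughout that there is a set $\Ac\subset\mathcal H$, whose boundary has measure zero, such that
\begin{equation}\label{eq:f}
0<f_-\le f\le f_+<\infty\ \text{ on }\Ac,\qquad f=0\ \text{ outside }\Ac .
\end{equation}

We multiply all positions by $n$, so that the Nyquist density is one. The region becomes the torus $\TT=(\RR/n\ZZ)^d$, the covered area becomes $\Ac_n=n\Ac$, and the sensors form a set $\mathcal X\subset\Ac_n$. Let $v(x)$ be the unit vector with entries $N^{-1/2}e^{-2\pi\ii\ell\cdot x/n}$, $\ell\in\{0,\dots,n-1\}^d$. A sensor at $x$ measures $v(x)^*a$ plus noise. The spectrum $a$ and the noise are white, zero-mean and uncorrelated, and $\gamma\in(0,\infty)$ is the ratio of their variances. If the sink hears the sensors in $S$, the normalized error of the LMMSE filter is~\cite{NC}
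\[
\MSE(S)=\frac1N\Tr(I+\gamma T_S)^{-1},\qquad T_S=\sum_{x\in S}v(x)v(x)^* .
\]

The channel delivers $k=\lfloor r|\Ac|N\rfloor$ packets from distinct sensors, where $r\ge1$ is fixed. Our performance metric is the gap
\[
\Delta_n=\min_{S\subset\mathcal X,\ |S|=k}\MSE(S)-\MSE_0 .
\]
We first let $n,m\to\infty$ with $N/m\to\beta\in(0,1/r)$, and then consider small $\beta$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Useful definitions}

The notation $o(\cdot)$ in the proofs, and the phrase ``with high probability'' (w.h.p.), refer to $n\to\infty$ with all other parameters fixed. Positive constants $c,C$ may change from line to line. They may depend on $d,r,\gamma,f$ and on a tolerance $\epsilon$, but never on $n$, $\beta$ or the accuracy $\delta$ introduced below. Constants $C_d$ depend only on $d$. A \emph{cell} is a cube $j+[-\frac12,\frac12)^d$ with $j\in\ZZ^d$.

Frequencies $\xi$ range over $\ZZ^d/n$. We write $e_\xi(x)=e^{-2\pi\ii\xi\cdot x}$ and $w(\xi)=\prod_{i=1}^d(1-|\xi_i|)_+$. For a signed measure $\mu$ on $\TT$, put $\hat\mu(\xi)=\int e_\xi\,d\mu$ and $T(\mu)=\int vv^*d\mu$. Then $T(dx)=I$, and the Frobenius norm satisfies
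\begin{equation}\label{eq:frob}
\|T(\mu)\|_F^2=\frac1N\sum_\xi w(\xi)|\hat\mu(\xi)|^2=\iint F(x-y)\,d\mu(x)\,d\mu(y).
\end{equation}
Here $F(x)=|v(0)^*v(x)|^2=N^{-1}\sum_\xi w(\xi)e_\xi(x)$ is the Fej\'er kernel. It has integral one, and on $n\mathcal H$ it lies between $\prod_i(\sin\pi x_i/\pi x_i)^2$ and $C_d\prod_i(1+|x_i|)^{-2}$.

For a finite set $X\subset\Ac_n$, let $\mu_X$ be the counting measure of $X$ minus $r1_{\Ac_n}dx$.

\begin{definition}
Let $0<\delta<1$. A set $X\subset\Ac_n$ is \emph{$\delta$-balanced} if it has at most $8^dr$ points in each cell and
\[
k-\delta^2N\le|X|\le k,\qquad \|T(\mu_X)\|_F^2\le\delta^2N .
\]
We denote by $\Vol(\delta)$ the total volume of such sets: the sum over $j$ of $1/j!$ times the Lebesgue measure of the $j$-tuples that form a $\delta$-balanced set.
\end{definition}

\subsection{Previous results}

\emph{Plancherel--P\'olya and Bernstein inequalities}~\cite{Nik}. If $P$ is a trigonometric polynomial on $\TT$ with frequencies in $[-1,1]^d$, then, with $L^2(\TT)$ norms,
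\begin{equation}\label{eq:PP}
\sum_{\text{cells }Q}\sup_Q|P|^2\le C_d\|P\|^2,\qquad \|\partial^\alpha P\|\le(2\pi)^{|\alpha|}\|P\| .
\end{equation}
The dual of the first inequality is the large sieve: for every complex measure $\mu$,
\begin{equation}\label{eq:LS}
\frac1N\sum_{|\xi|_\infty\le1}|\hat\mu(\xi)|^2\le C_d\sum_{\text{cells }Q}|\mu|(Q)^2 .
\end{equation}

\emph{Szeg\H{o}'s theorem}~\cite{GS}. For a fixed measurable $B\subset\mathcal H$, the matrix $\Pi=T(1_{nB}dx)$ satisfies $0\preceq\Pi\preceq I$, $\Tr\Pi=|B|N$ and $\Tr(\Pi-\Pi^2)=o(N)$.

\emph{Trace inequalities}~\cite{Bhatia}. On Hermitian matrices, $T\mapsto\Tr\psi(T)$ is Lipschitz in the trace norm $\|\cdot\|_1$, with the Lipschitz constant of $\psi$. If $\psi$ is convex, then $\Tr\psi(T)\ge\sum_j\psi(u_j^*Tu_j)$ for every orthonormal basis $(u_j)$.

\emph{Van der Corput's lemma}~\cite{Stein}. If $G'$ is monotone and $|G'|\ge\Lambda$ on an interval, then the integral of $e^{\ii G}$ over that interval has modulus at most $3/\Lambda$.

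\emph{Ingham's theorem}~\cite{Ingham}, in dual form. Let $\Gamma\subset\RR$ have all gaps at least $g$, let $b>1/g$, and let $z\in\Gamma$. There is a function with spectrum in $[-b/2,b/2]$ that equals $1$ at $z$ and vanishes on the rest of $\Gamma$. It and its derivative are bounded in terms of $g$ and $b$ only.

\section{Best Column Subsets of Random Vandermonde Matrices}\label{sec:results}

We begin by showing that a small gap is equivalent to the presence of a balanced set.

\begin{lemma}\label{lem:reduce}
Uniformly over sets $S\subset\Ac_n$ with $|S|=k$, we have $\MSE(S)\ge\MSE_0-o(1)$. Moreover, for fixed $\delta\in(0,1)$ and large $n$:
\begin{itemize}
\item[(i)] if $S$ contains a $\delta$-balanced set, then $\MSE(S)-\MSE_0\le C\delta^2$;
\item[(ii)] if $\MSE(S)-\MSE_0\le c\delta^2$, then $S$ contains a $\delta$-balanced set.
\end{itemize}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:reduce}.\end{IEEEproof}

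Part (i) leads to the following achievable exponents.

\begin{theorem}\label{th:ach}
Let $d\ge1$ and $r\ge1$. Let $\kappa_d(r)$ be the largest of the applicable values
\[
\frac2d\quad(r\ge1),\qquad \frac8{3d}\quad(r\ge2),\qquad \frac r{2^{d-1}}\quad(r>2^d).
\]
For every $\epsilon>0$ and all sufficiently small $\beta$, we have $\Delta_n\le\beta^{\kappa_d(r)-\epsilon}$ w.h.p.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:ach}.\end{IEEEproof}

For $d=1$ this definition agrees with~(\ref{eq:kappa1}). We now turn to lower bounds. The scaled positions have density at most $f_+/N$, so a union bound gives
\begin{equation}\label{eq:union}
\PP(\mathcal X\text{ contains a $\delta$-balanced set})\le(1+f_+m/N)^k\,\Vol(\delta)\le C^N\beta^{-r|\Ac|N}\Vol(\delta).
\end{equation}
By~(\ref{eq:frob}), being balanced imposes about $2^d$ real constraints per covered cell. One might therefore expect $\Vol(\delta)$ to be about $\delta^{2^d|\Ac|N}$. The difficulty is that the constraints degenerate when sensors cluster or lie along hypersurfaces, and a scheduler is free to seek out such patterns. The next theorem shows that they give no advantage when $r$ is large.

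\begin{theorem}\label{th:conv}
For every $d\ge1$ there is a number $r_d>2^d$, depending only on $d$, such that for all $r\ge1$, $\delta\in(0,1)$ and large $n$,
\begin{equation}\label{eq:vold}
\Vol(\delta)\le C^N\delta^{\,2^d\min\{1,r/r_d\}|\Ac|N}.
\end{equation}
Consequently, for every $\beta\in(0,1/r)$ we have $\Delta_n\ge c\,\beta^{\max\{r,r_d\}/2^{d-1}}$ w.h.p.
\end{theorem}
\begin{IEEEproof}
The bound~(\ref{eq:vold}) is proved in Appendix~\ref{app:conv}. If $\delta$ is a small constant times $\beta^{\max\{r,r_d\}/2^d}$, then~(\ref{eq:union}) is at most $e^{-N}$. Now apply Lemma~\ref{lem:reduce}(ii).
\end{IEEEproof}

For smaller $r$, clusters can give an advantage. In one dimension we determine it at every rate.

\begin{theorem}\label{th:line}
Let $d=1$, $r\ge1$ and $\lambda=2r/\kappa_1(r)$. That is, $\lambda=r$ for $r<2$, $\lambda=3r/4$ for $2\le r\le8/3$, and $\lambda=2$ for $r\ge8/3$. For every $\epsilon>0$, all sufficiently small $\delta$ and large $n$,
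\begin{equation}\label{eq:vol1}
\Vol(\delta)\le C^n\delta^{(\lambda-\epsilon)|\Ac|n}.
\end{equation}
Consequently, for every $\epsilon>0$ and all sufficiently small $\beta$, we have $\Delta_n\ge\beta^{\kappa_1(r)+\epsilon}$ w.h.p.
\end{theorem}
\begin{IEEEproof}
The bound~(\ref{eq:vol1}) is proved in Appendix~\ref{app:line}. For small $\epsilon$, take $\delta=c\beta^{r/(\lambda-\epsilon)}$ in~(\ref{eq:union}), apply Lemma~\ref{lem:reduce}(ii), and rename $\epsilon$.
\end{IEEEproof}

Since $-o(1)\le\Delta_n\le1$, bounds that hold w.h.p. pass to the expectation. The three theorems therefore give the exact exponents.

\begin{corollary}\label{cor:exact}
Suppose that $d=1$ and $r\ge1$, or that $d\ge2$ and $r\ge r_d$. Let $\Delta(\beta)$ be either the lower or the upper limit of $\EE\Delta_n$ as $n\to\infty$. Then
\[
\lim_{\beta\to0}\frac{\log\Delta(\beta)}{\log\beta}=\kappa_d(r),
\]
which is given by~(\ref{eq:kappa1}) in the first case and equals $r/2^{d-1}$ in the second.
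\end{corollary}

\begin{remark}
The jump at $r=2$ has a simple explanation. This is the first rate at which a Nyquist grid can be sampled twice. A double node may then be split symmetrically by a distance $\sqrt\delta$ while changing the Fourier coefficients only at order $\delta$. The admissible pairs at one node thus fill an area $\delta^{3/2}$ rather than $\delta^2$. The network contains such a pair when $\delta^{3/2}\approx\beta^2$, which gives a gap $\delta^2\approx\beta^{8/3}$.
\end{remark}

\section{Scheduling in Presence of Losses}\label{sec:appl}

\subsection{Slow fading}

In the planar fading model of~\cite{NC}, the sensors whose links are not in outage have density proportional to $\exp(-a|z|^2)$ on the unit square, where $a$ is proportional to the decoding threshold. This density satisfies~(\ref{eq:f}) with $|\Ac|=1$. Suppose that the scheduler knows which links are usable and that they remain so during collection. Then the optimal MSE tends to $1/(1+\gamma r)$ as $\beta\to0$, whatever the value of $a$. For $r\ge r_2$ the gap is $\beta^{r/2+o(1)}$. Fading therefore affects neither the limit nor this exponent.

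\subsection{From contention-based to scheduled access}

Our bounds also cover schedulers with a limited choice.

\begin{corollary}\label{cor:list}
Fix, before the sensors are placed, a list of at most $2^{bk}$ subsets of $\{1,\dots,m\}$ of size $k$. Suppose that the scheduler must choose a subset from this list. Then, for any $m$, the lower bounds on the gap hold with $\beta$ replaced by $2^{-b}$: that of Theorem~\ref{th:conv} for all $b\ge0$, and that of Theorem~\ref{th:line} for $d=1$ and large $b$.
\end{corollary}
\begin{IEEEproof}
Each listed subset is an i.i.d. sample of size $k$. By the first inequality in~(\ref{eq:union}), the probability that one of them contains a $\delta$-balanced set is at most $2^{bk}C^N\Vol(\delta)$. The rest of the argument is unchanged.
\end{IEEEproof}

The case $b=0$ covers access that ignores the sensor positions, whose gap stays bounded away from zero at every density. In the other direction, if $m\ge2^bk$, the list may consist of all $k$-subsets of the first $\lfloor2^bk/e\rfloor$ sensors, and Theorem~\ref{th:ach} applies for large $b$. In the cases of Corollary~\ref{cor:exact}, the best gap achievable with $b$ bits of polling information per packet is therefore $2^{-(\kappa_d(r)+o(1))b}$ as $b\to\infty$.

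\section{Conclusion}\label{sec:concl}

We studied how much a massively dense network gains from choosing the sensors that transmit, when the number of packets is fixed. We found the optimal error exponent at every rate $r\ge1$ in one dimension, and at all sufficiently large rates in higher dimensions.

Two questions remain. For $d\ge2$ and $r<r_d$, our bounds show that the gap lies between two powers of $\beta$, but they do not match, and we have not tried to make $r_d$ small. Also, the first two schedules use only local searches, while our proof for the third establishes existence and gives no efficient algorithm.

\appendices

\section{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}

Let $\Pi=T(1_{\TT\setminus\Ac_n}dx)$ and $\widetilde T=T_S+r\Pi=rI+T(\mu_S)$. For $t\ge0$ define
\[
\psi(t)=\frac1{1+\gamma t}-\frac1{1+\gamma r}+\frac{\gamma(t-r)}{(1+\gamma r)^2}
=\frac{\gamma^2(t-r)^2}{(1+\gamma r)^2(1+\gamma t)} .
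\]
This function is nonnegative, convex and Lipschitz. We claim that, uniformly in $S$,
\begin{equation}\label{eq:psi}
\MSE(S)-\MSE_0=\frac1N\Tr\psi(\widetilde T)+o(1).
\end{equation}

Fix $\epsilon>0$. Since the boundary of $\Ac$ has measure zero, there is a set $B\subset\mathcal H$ at positive periodic distance from $\Ac$ with $|B|\ge1-|\Ac|-\epsilon$. Put $\Pi'=T(1_{nB}dx)$, and let $P$ be its spectral projection for $[\frac12,1]$. Szeg\H{o}'s theorem gives $\|\Pi-P\|_1\le\epsilon N+o(N)$. The decay of $F$ gives $\Tr(T_SP)\le2\Tr(T_S\Pi')=o(N)$. Hence $\|T_SP\|_1\le(k\Tr(T_SP))^{1/2}=o(N)$, so $T'=(I-P)T_S(I-P)$ satisfies $\|T_S-T'\|_1=o(N)$. Since $T'P=0$,
\[
\Tr(I+\gamma T')^{-1}-\Tr\big(I+\gamma(T'+rP)\big)^{-1}=\Big(1-\frac1{1+\gamma r}\Big)\Tr P .
\]
Replacing $T'$ by $T_S$ and $P$ by $\Pi$ changes each side by $O(\epsilon N)+o(N)$. We have $\Tr\Pi=(1-|\Ac|)N$ and $|\Tr(\widetilde T-rI)|\le1$. Letting $\epsilon\to0$ proves~(\ref{eq:psi}), and with it the first assertion.

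(i) Let $X\subset S$ be $\delta$-balanced. Since $\psi(t)\le C(t-r)^2$, we have $\Tr\psi(rI+T(\mu_X))\le C\delta^2N$. Passing from $X$ to $S$ changes the matrix by at most $\delta^2N$ in trace norm. Now use~(\ref{eq:psi}).

(ii) Put $E=\Tr\psi(\widetilde T)$, so that $E\le2c\delta^2N$ for large $n$. The vectors $v(j)$, $j\in(\ZZ/n\ZZ)^d$, are an orthonormal basis. If the cell around $j$ holds $s>8^dr$ points of $S$, then $v(j)^*\widetilde Tv(j)\ge(2/\pi)^{2d}s\ge2r$. On $[2r,\infty)$ we have $\psi(t)\ge t/C$. By the convex trace inequality, such cells hold at most $CE$ points in total.

Delete these points and call the remaining set $X$. Then $\Tr\psi(rI+T(\mu_X))\le CE$. By~(\ref{eq:PP}) this matrix has bounded norm, so $\psi(t)\ge(t-r)^2/C$ on its spectrum. Hence $\|T(\mu_X)\|_F^2\le CE$, and $X$ is $\delta$-balanced if $c$ is small enough.

\section{Auxiliary Lemmas}\label{app:aux}

For an integer $L\ge1$, an \emph{$L$-block} is a half-open cube of the grid $L\ZZ^d$ that is contained in $\Ac_n$. For fixed $L$, the $L$-blocks cover $\Ac_n$ up to volume $o(N)$.

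\begin{lemma}\label{lem:count}
If $X$ is $\delta$-balanced, then all but $C_dL^d\delta^2N$ of the $L$-blocks contain at least $r(L^d-C_dL^{d-1})$ points of $X$.
\end{lemma}
\begin{IEEEproof}
Fix a real even Schwartz function $\phi$ with integral one and spectrum in $[-\frac12,\frac12]^d$. Regard $\mu_X$ as a periodic measure on $\RR^d$. By~(\ref{eq:frob}), $\int_\TT|\phi*\mu_X|^2\le C_d\delta^2N$. Hence $|\int_Q\phi*\mu_X|\le1$ for all but $C_dL^d\delta^2N$ blocks $Q$. The function $1_Q-\phi*1_Q$ decays rapidly with the distance from $\partial Q$, and $|\mu_X|$ has mass at most $(8^d+1)r$ in each cell. Therefore $|\mu_X(Q)-\int_Q\phi*\mu_X|\le C_drL^{d-1}$, and the claim follows.
\end{IEEEproof}

\begin{lemma}\label{lem:cover}
Let $B\subset\RR^M$ be a box with sides at most one. Let $\mathbf A$ be a linear map from $\RR^M$ to a Euclidean space, with $\|\mathbf A\|\le b$ and $|\mathbf Ay|\ge2a|y|$ on a subspace of codimension at most $p$, where $a>0$. Suppose that $\Phi-\mathbf A$ is $a$-Lipschitz on $B$. If $0<\delta<1$ and $Y\subset B$ satisfies $\operatorname{diam}\Phi(Y)\le R\delta\sqrt M$, then $Y$ meets at most $C^M\delta^{-p}$ cubes of the grid $\delta\ZZ^M$. Here $C$ depends only on $a,b,R$.
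\end{lemma}
\begin{IEEEproof}
Let $E$ be the subspace. Write the difference of two points of $Y$ as $z+z'$, with $z\in E$ and $z'\perp E$. Then $R\delta\sqrt M\ge a|z|-(a+b)|z'|$. The projection of $B$ on $E^\perp$ is covered by at most $3^M\delta^{-p}$ balls of radius $\delta\sqrt M$. The part of $Y$ above each ball has diameter at most $C\delta\sqrt M$. By comparing volumes, it meets at most $C^M$ cubes.
\end{IEEEproof}

A random subset $U$ of a finite set is \emph{$\sigma$-spread} if $\PP(I\subset U)\le\sigma^{|I|}$ for every $I$. We need the following form of the spread lemma, whose proof is adapted from~\cite{MNSZ}.

\begin{lemma}\label{lem:spread}
Fix an integer $t\ge1$. Let $U$ be $\sigma$-spread with $|U|\le K$. Let $W$ contain each element independently with probability $p\ge32t\sigma$. With probability tending to one as $K\to\infty$, some possible value of $U$ has at most $2^{-t}K$ elements outside $W$.
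\end{lemma}
\begin{IEEEproof}
We may assume that $W$ contains independent random sets $W_1,\dots,W_t$ of density $p_0=32\sigma$. We describe one round, using only that the law $\pi$ of $U$ is $2\sigma$-spread.

Take $U$ independent of $W_1$ and put $Y=U\cup W_1$. The likelihood ratio of $Y$ with respect to the law of $W_1$ is $Z=\sum_{V\subset Y}\pi(V)p_0^{-|V|}$. Hence $\PP(Z\le z)\le z$ for every $z>0$. Given $Y$, draw $U'\subset Y$ with probabilities proportional to the terms of this sum. Then
\[
\PP(|U\cap U'|>K/2)\le z+\frac1z\,\EE\sum_{V:\,|U\cap V|>K/2}\pi(V)p_0^{-|U\cap V|}\le z+\frac{2^K16^{-K/2}}z ,
\]
where the last step sums over the possible intersections $U\cap V$. For $z=2^{-K/2}$ this tends to zero.

The remainder $U'\setminus W_1$ is contained in $U\cap U'$. Given $W_1$, it is therefore at least as spread as $U$. For a set of values of $W_1$ of probability $1-o(1)$, its size is at most $K/2$ with conditional probability $1-o(1)$. Conditioning on this event multiplies the spread parameter by $1+o(1)$. Repeat the round with this conditional law and $W_2$, and so on. Over $t$ rounds the parameter stays below $2\sigma$. Every possible value of the last remainder has size at most $2^{-t}K$ and equals $V\setminus(W_1\cup\dots\cup W_t)$ for some possible value $V$ of $U$.
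\end{IEEEproof}

\section{Proof of Theorem~\ref{th:ach}}\label{app:ach}

\subsection{Reduction to a network without holes}

Put $\rho=f_-/(2\beta)$. By~(\ref{eq:f}), each sensor may be regarded as uniform on $\Ac_n$ with probability $f_-|\Ac|$. W.h.p. there are $(2+o(1))\rho|\Ac|N$ such sensors. We can therefore couple $\mathcal X$ with a Poisson process $\mathcal Y$ of intensity $\rho$ on $\TT$ so that $\mathcal Y\cap\Ac_n\subset\mathcal X$ w.h.p.

A grid with $h\ge n$ equally spaced nodes per dimension has sampling matrix $(h/n)^dI$. We use either $h=\lceil r^{1/d}n\rceil$ with simple nodes, or $h=\lceil(r/2)^{1/d}n\rceil$ with double nodes when $r\ge2$. Below we find, w.h.p., a set $Z\subset\mathcal Y$ such that
\begin{equation}\label{eq:Z}
\|T_Z-rI\|_F^2\le C\delta^2N .
\end{equation}
In each case $Z$ arises from the grid by deleting at most $C\delta^2N$ points and moving the others by less than half the spacing in each coordinate.

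This suffices. Such a set has at most $8^dr$ points per cell. Split the measure underlying~(\ref{eq:Z}) into its parts on $\Ac_n$ and on the complement. Their cross term in~(\ref{eq:frob}) is $o(N)$, because $F$ has a summable envelope and $\partial\Ac$ has measure zero. Hence $\|T(\mu_{Z\cap\Ac_n})\|_F^2\le C\delta^2N$. Also $k-C\delta^2N\le|Z\cap\Ac_n|\le k+o(N)$. After deleting $o(N)$ points we obtain a $C\delta$-balanced subset of $\mathcal X$, and Lemma~\ref{lem:reduce}(i) gives $\Delta_n\le C\delta^2$.

We use the following consequence of~(\ref{eq:frob}) and~(\ref{eq:LS}). For a multiset with a bounded number of points per cell, each of these operations changes the sampling matrix by at most $C\delta\sqrt N$ in Frobenius norm:
\begin{itemize}
\item deleting at most $C\delta^2N$ points;
\item moving each point by at most $C\delta$;
\item replacing each double point $x$ by $x+y$ and $x-y$, where $y$ may depend on $x$ and $|y|\le C\sqrt\delta$.
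\end{itemize}
For the last two, put $\zeta=-2\pi\ii\xi\cdot y$, expand $\zeta$ in coordinates, and apply~(\ref{eq:LS}) to the identities
\begin{align}
e_\xi(x+y)-e_\xi(x)&=\zeta\int_0^1e_\xi(x+ty)\,dt,\label{eq:move}\\
e_\xi(x+y)+e_\xi(x-y)-2e_\xi(x)&=\zeta^2\int_{-1}^1(1-|t|)e_\xi(x+ty)\,dt.\nonumber
\end{align}
In the rest of this appendix $\epsilon>0$ is small and fixed, and $\rho$ is large.

\subsection{Single sensors}

Take simple nodes and $\delta=\rho^{-1/d+\epsilon}$. The cube of side $\delta$ around a node misses $\mathcal Y$ with probability $\exp(-\rho^{d\epsilon})\le\delta^2$, independently for different nodes. Delete the nodes where this happens, of which there are at most $C\delta^2N$ w.h.p. Move each other node to a point of $\mathcal Y$ in its cube. This proves~(\ref{eq:Z}) and gives the exponent $2/d$.

\subsection{Symmetric pairs}

Let $r\ge2$. Take double nodes and $\delta=\rho^{-4/(3d)+\epsilon}$, so that $\rho\delta^d\le1$. For a node $x$, the cube $x+(0,\sqrt\delta]^d$ contains at least $c\delta^{-d/2}$ disjoint cubes of side $\delta$. Such a cube and its reflection through $x$ both meet $\mathcal Y$ with probability at least $\rho^2\delta^{2d}/4$. These events are independent, so all of them fail with probability at most $\exp(-c\rho^2\delta^{3d/2})\le\delta^2$.

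Delete the nodes where all fail. At every other node we have two points of $\mathcal Y$ at distance at most $C\sqrt\delta$, whose midpoint is within $C\delta$ of the node. Moving the node to the midpoint and splitting it proves~(\ref{eq:Z}). This gives the exponent $8/(3d)$.

\subsection{Deformed grids}

Let $r>2^d$, and let $z_j$ be the nodes of the simple grid. We construct many displacements $u=(u_j)$ that leave the sampling matrix unchanged, and then show that $\mathcal Y$ nearly contains one of the displaced grids.

\emph{Construction.} Choose smooth even cutoffs $\chi_0,\chi_1$ with values in $[0,1]$, where $\chi_0=1$ near the origin and $\chi_1=1$ on $[-1,1]^d$. Define the $d\times d$ matrix function
\[
B(\xi)=\chi_0(\xi)I+(1-\chi_0(\xi))\chi_1(\xi)\frac{\xi\xi^{\mathsf T}}{|\xi|^2}.
\]
It is smooth and positive semidefinite, and $B(\xi)\xi=\xi$ on $[-1,1]^d$. We choose the cutoffs so that $B$ is supported in $|\xi|_\infty<r^{1/d}/2$ and $\int\Tr B<2^d+\epsilon$.

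Put $b(x)=h^{-d}\sum_\xi B(\xi)e^{2\pi\ii\xi\cdot x}$, which is real. By Poisson summation, $|b(x)|+|\nabla b(x)|\le C(1+|x|)^{-d-1}$, with the periodic distance. Define
\[
(\mathcal Bu)_i=\sum_jb(z_i-z_j)u_j,\qquad \mathcal R(u)_i=\sum_j\int_0^1b(z_i-z_j-tu_j)u_j\,dt .
\]
The operator $\mathcal B$ is positive semidefinite and is bounded by $C$ on $\ell^\infty$ and $\ell^2$. For $\|u\|_\infty\le1$, the $(i,j)$ block of the derivative of $\mathcal R-\mathcal B$ has norm at most $C\|u\|_\infty(1+|z_i-z_j|)^{-d-1}$. This derivative therefore has norm at most $C\|u\|_\infty$ on both spaces.

Let $\eta>0$ be a small constant. For $\|\omega\|_\infty\le\eta$, the contraction principle gives a solution $u=u(\omega)$ of
\begin{equation}\label{eq:fix}
u=(I-\mathcal B)\omega-(\mathcal R(u)-\mathcal Bu),\qquad \|u\|_\infty\le C\eta .
\end{equation}
The $\ell^2$ bound shows that $u(\omega)-(I-\mathcal B)\omega$ is $C\eta$-Lipschitz in $\ell^2$.

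Let $|\xi|_\infty<1$. No other frequency in the support of $B$ is congruent to $\xi$ modulo $(h/n)\ZZ^d$. Hence $\sum_ie_\xi(z_i)b(z_i-y)=B(\xi)e_\xi(y)$ for every $y$. Rewrite~(\ref{eq:fix}) as $(I-\mathcal B)(\omega-u)=\mathcal R(u)$, multiply row $i$ by $e_\xi(z_i)\xi^{\mathsf T}$, and sum over $i$. The left side vanishes because $\xi^{\mathsf T}B(\xi)=\xi^{\mathsf T}$. Thus
\[
\sum_j\xi\cdot u_j\int_0^1e_\xi(z_j+tu_j)\,dt=0 .
\]
By~(\ref{eq:move}), $\sum_je_\xi(z_j+u_j)=\sum_je_\xi(z_j)$. So the points $z_j+u_j(\omega)$ have sampling matrix exactly $(h/n)^dI$.

\emph{Spreadness.} Tile $\TT$ by boxes of side $\delta$, with $1/\delta$ an integer. Let the coordinates of $\omega$ be independent and uniform on $[-\eta,\eta]$. Let $U$ be the set of boxes containing the points $z_j+u_j(\omega)$. For small $\eta$ and $\delta$, each box can be reached from at most one node. A family $I$ of boxes with $\PP(I\subset U)>0$ thus corresponds to a set $E$ of $|I|$ nodes.

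Fix $\omega_j$ for $j\notin E$. The map $\omega_E\mapsto u_E$ differs from $I-\mathcal B_{EE}$ by a $C\eta$-Lipschitz map. For large $n$,
\[
\Tr\mathcal B_{EE}=|E|\Tr b(0)\le|E|(2^d+\epsilon)/r .
\]
Hence $\mathcal B_{EE}$ has at most $\vartheta|E|$ eigenvalues above $1-\epsilon$, where $\vartheta=(2^d+\epsilon)/(r(1-\epsilon))$. Choose $\eta$ so that $C\eta\le\epsilon/2$. Lemma~\ref{lem:cover}, with $M=d|E|$, $a=\epsilon/2$ and $R=1$, gives
\[
\PP(I\subset U)\le C^{|E|}\delta^{-\vartheta|E|}\Big(\frac\delta{2\eta}\Big)^{d|E|}.
\]
So $U$ is $\sigma$-spread with $\sigma=C\delta^{d-\vartheta}$.

\emph{Selection.} Take $1/\delta=\lceil\rho^{(1-\epsilon)/\vartheta}\rceil$. For small $\epsilon$ we have $\vartheta<1-\epsilon$, so $\rho\delta^d\le1$. The boxes meet $\mathcal Y$ independently, each with probability $p\ge\rho\delta^d/2\ge c\rho^\epsilon\sigma$. For large $\rho$, Lemma~\ref{lem:spread} applies with $K=h^d$ and $t=\lceil2\log_2(1/\delta)\rceil$.

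Thus, w.h.p., there is an $\omega$ for which all but $\delta^2h^d$ of the boxes in $U$ meet $\mathcal Y$. Delete the points in the other boxes, and move each remaining point to a point of $\mathcal Y$ in its box. This proves~(\ref{eq:Z}). The resulting exponent $2(1-\epsilon)/\vartheta$ tends to $r/2^{d-1}$ as $\epsilon\to0$.

\section{Proof of Theorem~\ref{th:conv}}\label{app:conv}

We bound the volume by a product of oscillatory integrals with a random phase. An integral can be large only if many derivatives of the phase are small on a sizable set, and this is unlikely to happen in many blocks at once.

\subsection{Reduction to oscillatory integrals}

Choose $L=L(d)$ so that $L^d-C_dL^{d-1}\ge1$ in Lemma~\ref{lem:count}. The grid $L\ZZ^d$ cuts $n\mathcal H$ into at most $CN$ pieces. There are at most $C^N$ ways to prescribe the number of points in each piece, with total at most $k$. Each prescription contributes at most $L^{dk}p$ to $\Vol(\delta)$. Here $p$ is the probability that $X$ is $\delta$-balanced when its points are independent and uniform in their pieces.

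Fix a prescription with $p>0$. Let $\mathcal G$ be the family of $L$-blocks holding at least $r$ points, and let $U$ be their union. By Lemma~\ref{lem:count}, for large $n$,
\begin{equation}\label{eq:U}
|\Ac_n\setminus U|\le C\delta^2N .
\end{equation}

Let $\Xi=\{\xi:|\xi|_\infty<1,\ \xi_1\ne0\}$, and consider the real Gaussian field
\[
G(x)=\frac1{\delta\sqrt N}\sum_{\xi\in\Xi}\sqrt{w(\xi)}\,g_\xi e_\xi(x).
\]
The $g_\xi$ are standard complex Gaussians, independent except that $g_{-\xi}=\bar g_\xi$. For fixed $X$, the variable $\int G\,d\mu_X$ is a centered Gaussian, so $\EE_G\exp(\ii\int G\,d\mu_X)$ is positive. If $X$ is $\delta$-balanced, the variance is at most $N$ by~(\ref{eq:frob}), and this expectation is at least $e^{-N/2}$. Averaging over $X$ and using the independence of its points, we get
\begin{equation}\label{eq:char}
p\le e^{N/2}\,\EE\prod_{Q\in\mathcal G}\theta_Q^r,\qquad \theta_Q=\Big|L^{-d}\int_Qe^{\ii G}\Big|\le1 .
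\end{equation}

We shall find $s=s(d)$ such that
\begin{equation}\label{eq:goal}
\EE\prod_{Q\in\mathcal G}\theta_Q^s\le C^N\delta^{2^d|\Ac|N}.
\end{equation}
The same bound then holds with $r_d=\max\{s,2^d+1\}$ in place of $s$. Using monotonicity when $r\ge r_d$, and Jensen's inequality when $r<r_d$, we obtain~(\ref{eq:vold}) from~(\ref{eq:char}).

\subsection{Large integrals force small derivatives}

Put $H=\partial_1G$. Let $J\ge1$ be an integer, to be chosen in terms of $d$. Let $D(x)=(\partial^\alpha H(x))_{|\alpha|\le J}$, and let $q$ be the number of its entries.

For each coordinate direction and each $\alpha$ with $1\le|\alpha|\le J$, take the mean number of zeros of $\partial^\alpha H$ on the segments that cross $Q$ in that direction. A segment on which it vanishes identically counts as zero. Let $\nu_Q$ be one plus the sum of these means. On a full coordinate circle of $\TT$, each derivative vanishes identically or has at most $2n$ zeros. Therefore, for every $G$,
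\begin{equation}\label{eq:nu}
\sum_{Q\in\mathcal G}\nu_Q\le CN,\qquad\text{and so}\qquad\prod_{Q\in\mathcal G}\nu_Q\le C^N .
\end{equation}

Let $m_Q$ be normalized Lebesgue measure on $Q$, and let $\Lambda\ge1$. Cut each segment in the first direction at the zeros of $\partial_1H$. On each part $H$ is monotone, and $\{|H|>\Lambda\}$ consists of at most two intervals. Van der Corput's lemma gives
\[
m_Q\{|H|\le\Lambda\}\ge\theta_Q-6\nu_Q/\Lambda .
\]
Next, let $|\alpha|<J$. On an interval in direction $i$ where $\partial^\alpha H$ is monotone, its variation over $\{|\partial^\alpha H|\le\Lambda^{|\alpha|+1}\}$ is at most $2\Lambda^{|\alpha|+1}$. Hence
\[
m_Q\big\{|\partial^\alpha H|\le\Lambda^{|\alpha|+1},\ |\partial_i\partial^\alpha H|>\Lambda^{|\alpha|+2}\big\}\le2\nu_Q/\Lambda .
\]
Removing one such set for each nonzero multi-index of order at most $J$, we find
\[
m_Q\{|D|_\infty\le\Lambda^{J+1}\}\ge\theta_Q-(2q+6)\nu_Q/\Lambda .
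\]
If $\theta_Q>0$, take $\Lambda=(4q+12)\nu_Q/\theta_Q$, so that the right side is $\theta_Q/2$. With $s=(J+1)(q+1)+1$ it follows that
\[
\theta_Q^s\le C\nu_Q^s\int_Q(1+|D|)^{-q-1}\,dm_Q .
\]
Multiplying over $Q$ and using~(\ref{eq:nu}) and Fubini's theorem, we obtain
\begin{equation}\label{eq:jets}
\EE\prod_{Q\in\mathcal G}\theta_Q^s\le C^N\sup_{(y_Q)}\EE\,\Psi(\mathcal DH).
\end{equation}
Here the points $y_Q\in Q$ are deterministic, $\mathcal D$ is the linear map $H\mapsto(D(y_Q))_{Q\in\mathcal G}$, and $\Psi(z)=\prod_Q(1+|z_Q|)^{-q-1}$.

\subsection{The derivatives are rarely small}

Fix the points $y_Q$. Let $\mathcal P$ be the space of real trigonometric polynomials with frequencies $|\xi|_\infty<1$, with the $L^2(\TT)$ norm. For $P\in\mathcal P$, the Taylor remainder of order $J$ about $y_Q$ is bounded on $Q$ by
\[
\frac{(dL)^{J+1}}{(J+1)!}\max_{|\alpha|=J+1}\sup_Q|\partial^\alpha P| .
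\]
By~(\ref{eq:PP}), the squared integrals of these remainders sum to at most $C_d^{J+1}\|P\|^2/((J+1)!)^2$. We can therefore choose $J=J(d)$ so that
\begin{equation}\label{eq:taylor}
\int_UP^2\le C|\mathcal DP|^2+\tfrac14\|P\|^2\qquad(P\in\mathcal P).
\end{equation}

By Szeg\H{o}'s theorem with $2n-1$ harmonics per dimension, $\int_{\Ac_n}P^2\ge\frac34\|P\|^2$ on a subspace of dimension $(2^d|\Ac|-o(1))N$. The quadratic form $\int_{\Ac_n\setminus U}P^2$ has trace at most $C\delta^2N$ by~(\ref{eq:U}). It is thus at most $\frac14\|P\|^2$ on a subspace of codimension at most $C\delta^2N$. The space $\mathcal P_1$ of polynomials with frequencies in $\Xi$ has codimension $o(N)$. Let $W$ be the intersection of these three subspaces. By~(\ref{eq:taylor}), for large $n$,
\begin{equation}\label{eq:W}
|\mathcal DP|\ge c\|P\|\ \text{ on }W,\qquad \dim W\ge(2^d|\Ac|-C\delta^2)N .
\end{equation}

The field $H$ is a nondegenerate Gaussian on $\mathcal P_1$. Its inverse covariance has eigenvalues $\delta^2/(4\pi^2\xi_1^2w(\xi))$, $\xi\in\Xi$. The numbers $1/(\xi_1^2w(\xi))$ are at least one, and their product is at most $C^N$ because $\prod_{t=1}^{n-1}(n/t)\le e^n$. By interlacing, the compression of the inverse covariance to $W$ has determinant at most $C^N\delta^{2\dim W}$. Given the component of $H$ orthogonal to $W$, its component in $W$ therefore has density at most $C^N\delta^{\dim W}$. By~(\ref{eq:W}) and a change of variables,
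\[
\EE\,\Psi(\mathcal DH)\le C^N\delta^{\dim W}\sup_V\int_V\Psi ,
\]
where $V$ ranges over the affine subspaces of $\RR^{q|\mathcal G|}$.

The integral of $\Psi$ over the whole space is at most $C^N$. Also $\Psi(z+e)\ge C^{-N}\Psi(z)$ whenever $|e|\le\sqrt N$. Thicken $V$ by a ball of radius $\sqrt N$ in the orthogonal directions. This ball has dimension at most $qN$, hence volume at least $C^{-N}$. It follows that $\int_V\Psi\le C^N$. Since $\delta^{-\delta^2}$ is bounded on $(0,1)$, (\ref{eq:jets}) and~(\ref{eq:W}) now give~(\ref{eq:goal}).

\section{Proof of Theorem~\ref{th:line}}\label{app:line}

Here $d=1$ and $N=n$. We group the points into clusters and find about $\lambda|\Ac|n$ cluster parameters that the balance condition determines to accuracy $\delta$. Fix a small $\epsilon>0$ and put $L=\lceil1/\epsilon\rceil$. Constants implied by $O(\cdot)$ depend only on $r$ and $\Ac$. It suffices to prove~(\ref{eq:vol1}) with $O(\epsilon)$ in place of $\epsilon$. We write $\zeta=-2\pi\ii\xi$.

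\subsection{An inequality for simple and double nodes}

\begin{lemma}\label{lem:hermite}
Let $z_j\in\TT$ be points at mutual distance at least $\sigma>0$, each given an order $1$ or $2$. Suppose that, in their periodic extension to $\RR$, every interval of length $t$ carries total order at most $(2-4\epsilon)t+4L$. If $b_j=0$ at the points of order $1$, then
\[
\frac1n\sum_{|\xi|\le1-\epsilon}\Big|\sum_j(a_j+\zeta b_j)e_\xi(z_j)\Big|^2\ge c(\epsilon,\sigma)\sum_j(|a_j|^2+|b_j|^2).
\]
\end{lemma}
\begin{IEEEproof}
Constants here depend only on $\epsilon$ and $\sigma$. Let $\Gamma$ be the periodic extension, with points repeated according to their order. Any $p+1$ consecutive elements span a length of at least $g=(p-4L)/(2-4\epsilon)$. Choose $p$ so large that $g>0$ and $b=(2-3\epsilon)/p>1/g$.

Fix $z\in\Gamma$ and set aside the boundedly many elements within distance $g$ of $z$. Deal the others cyclically, in increasing order, into $p$ classes. Each class together with $z$ has gaps at least $g$. Ingham's theorem gives a bounded function with spectrum in $[-b/2,b/2]$ that equals $1$ at $z$ and vanishes on the class.

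Multiply these $p$ functions together. Multiply further by $(x-z')/(z-z')$ for each element $z'\ne z$ set aside, and by $\phi(x-z)$, where $\phi$ is a Schwartz function with $\phi(0)=1$ and spectrum in $[-\epsilon/2,\epsilon/2]$. The product $R_z$ has spectrum in $[-1+\epsilon,1-\epsilon]$. It equals $1$ at $z$, vanishes to the prescribed order at all other points of $\Gamma$, and satisfies $|R_z|+|R_z'|\le C(1+|x-z|)^{-4}$.

Let $P$ be the $n$-periodization of
\[
\sum_j\Big[\bar a_j\big(1-R_{z_j}'(z_j)(x-z_j)\big)+\bar b_j(x-z_j)\Big]R_{z_j}(x).
\]
It is a trigonometric polynomial $\sum_{|\xi|\le1-\epsilon}P_\xi e_\xi$. We have $P(z_j)=\bar a_j$ for all $j$, and $P'(z_j)=\bar b_j$ at the points of order $2$. Put $\Sigma=\sum_j(|a_j|^2+|b_j|^2)$. Decay and separation give $n\sum|P_\xi|^2=\|P\|^2\le C\Sigma$. Finally,
\[
\Sigma=\sum_j\big(a_jP(z_j)+b_jP'(z_j)\big)=\sum_\xi P_\xi\sum_j(a_j+\zeta b_j)e_\xi(z_j),
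\]
and the Cauchy--Schwarz inequality proves the claim.
\end{IEEEproof}

\subsection{Selecting clusters}

Fix scales $\sigma_1>\sigma_2>\dots>\sigma_{L^2+1}$, each the reciprocal of an integer. The first is small in terms of $r$. Each later scale is small in terms of $r$, $\epsilon$ and its predecessor, as specified below. They do not depend on $n$ or $\delta$.

Let $X$ be $\delta$-balanced. For some $t\le L^2$, at most $k/L^2$ of the gaps between consecutive points lie in $(\sigma_{t+1},\sigma_t]$. Call these gaps \emph{intermediate}, and write $\sigma=\sigma_t$ and $\eta=\sigma_{t+1}$. A \emph{cluster} is a maximal run of points with consecutive gaps at most $\eta$.

Clusters of more than $r$ points are rare. If $x$ belongs to one, then $\lfloor r\rfloor+1$ points of $X$ lie within $r\sigma_1$ of $x$. The kernel $F$ has integral one and is close to one near the origin. For small $\sigma_1$ we therefore have $F*\mu_X\ge c$ on $[x-\sigma_1,x+\sigma_1]$, the convolution being taken on $\TT$. On the other hand,
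\[
\int_\TT|F*\mu_X|^2=\frac1n\sum_\xi w(\xi)^2|\hat\mu_X(\xi)|^2\le\delta^2n .
\]
So at most $C\delta^2n$ of the $L$-blocks meet such a cluster.

Call an $L$-block \emph{good} if it meets no cluster of more than $r$ points, contains no endpoint of an intermediate gap, and satisfies the count in Lemma~\ref{lem:count}. For small $\delta$ and large $n$ there are at least $(1-O(\epsilon))|\Ac|n/L$ good blocks. The clusters contained in a good block hold at least $rL-O(1)$ points. Each of them is at distance more than $\sigma$ from the rest of $X$.

In each good block, arrange these clusters into \emph{units} and assign orders as follows.
\begin{itemize}
\item A single point is a unit and has order $1$.
\item A cluster of $s$ points with $3\le s\le r$ is a unit and has order $2$.
\item The clusters of two points are matched consecutively, leaving at most one unused. Two matched pairs form a unit. The wider pair has order $2$ and the narrower has order $1$.
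\end{itemize}
The order per point of these units is $1$, $2/s$ and $3/4$, respectively. For $r<2$ only single points occur. For $r\ge2$ the ratio is at least $\min\{3/4,2/r\}$. In all cases it is at least $\lambda/r$, so a good block offers total order at least $\lambda L-O(1)$.

Select units in the block one at a time, stopping when they run out or when the next would take the total order above $(2-4\epsilon)L$. Since $\lambda\le2$, the total order $M$ selected in all good blocks satisfies
\begin{equation}\label{eq:M}
(\lambda-O(\epsilon))|\Ac|n\le M\le2n .
\end{equation}
For the $j$-th selected cluster, let $s_j$ be its size, and let $z_j$ be its leftmost point rounded down to $\eta\ZZ$. This point lies in the same block. If $\eta\le\sigma/2$, the points $z_j$ and their orders satisfy the hypotheses of Lemma~\ref{lem:hermite} with separation $\sigma/2$.

List the points of $X$ in increasing order. The \emph{type} of $X$ records $t$, the number of points in each interval of the grid $\eta\ZZ$, and which points form the selected clusters and units, with their orders. There are at most $C^n$ types. It remains to bound the volume of the balanced sets of one type.

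\subsection{The volume of one type}

Write the points of a selected cluster of size $s\ge2$ as
\[
x_i=u+\sqrt\tau\,\omega_i,\qquad\sum_i\omega_i=0,\qquad\sum_i\omega_i^2=1 .
\]
The volume element is a constant times $\tau^{(s-3)/2}\,du\,d\tau\,d\omega$. For a single point, put $x=u$. We have $u_j\in[z_j,z_j+r\eta]$ and $\tau_j\in[0,r^3\eta^2]$.

The \emph{free} variables are the $u_j$ of all selected clusters and the $\tau_j$ of those of order $2$. They form a vector $y$ in a box $B\subset\RR^M$ with sides at most one. All other variables are \emph{frozen}: the unselected points, the directions $\omega$, and the variables $\tau$ of the narrower pairs.

For $s\ge3$ the density $\tau^{(s-3)/2}$ is at most one. For two matched pairs with $\tau'\le\tau$,
\[
\tau^{-1/2}(\tau')^{-1/2}\le\tau^{-\epsilon}(\tau')^{-1+\epsilon}.
\]
This is the purpose of the matching: it moves almost all of the singularity to a frozen variable, where it is still integrable. Thus the volume is dominated by a product measure. Its frozen factor has total mass at most $C^n$. Its free factor gives each cube of side $\delta$ a mass of at most
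\begin{equation}\label{eq:cube}
C^n\delta^{(1-\epsilon)M}.
\end{equation}

Fix the frozen variables, and define on $B$ the map
\[
\Phi(y)=n^{-1/2}\big(\hat\mu_X(\xi)\big)_{|\xi|\le1-\epsilon}.
\]
If $X$ is $\delta$-balanced, then $|\Phi(y)|\le\delta\sqrt{n/\epsilon}\le C\delta\sqrt M$, by~(\ref{eq:frob}) and~(\ref{eq:M}). For one cluster, using $\sum_i\omega_i=0$ and~(\ref{eq:move}), we compute
\[
\partial_u\hat\mu_X=\zeta\sum_ie_\xi(x_i),\qquad
\partial_\tau\hat\mu_X=\frac{\zeta^2}2\sum_i\omega_i^2\int_0^1e_\xi(u+\theta\sqrt\tau\,\omega_i)\,d\theta .
\]
In particular, $\Phi$ is continuously differentiable up to $\tau=0$. All arguments of $e_\xi$ here lie within $O(\eta)$ of $z_j$. Replacing them by $z_j$ gives the linear map
\[
(\mathbf A\dot y)(\xi)=n^{-1/2}\zeta\,E_{\dot y}(\xi),\qquad
E_{\dot y}(\xi)=\sum_j\Big(s_j\dot u_j+\frac\zeta2\dot\tau_j\Big)e_\xi(z_j),
\]
where $\dot\tau_j=0$ for clusters of order $1$. There are $O(1)$ clusters per cell, so~(\ref{eq:LS}) and~(\ref{eq:move}) show that $\|\mathbf A\|=O(1)$ and that $\Phi-\mathbf A$ is $O(\eta)$-Lipschitz on $B$.

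The conditions $E_{\dot y}(\xi)=0$ for $|\xi|<\epsilon$ define a subspace of real codimension at most $4\epsilon n+2$. On this subspace, Lemma~\ref{lem:hermite} gives $|\mathbf A\dot y|\ge2a|\dot y|$, where $a>0$ depends only on $\epsilon$ and $\sigma$. We now specify $\eta=\sigma_{t+1}$: it is at most $\sigma/2$, and so small that $\Phi-\mathbf A$ is $a$-Lipschitz.

By Lemma~\ref{lem:cover}, the values of $y$ for which $X$ is $\delta$-balanced meet at most $C^n\delta^{-4\epsilon n-2}$ cubes of side $\delta$. Multiply by~(\ref{eq:cube}), integrate over the frozen variables, and sum over the types. By~(\ref{eq:M}),
\[
\Vol(\delta)\le C^n\delta^{(\lambda-O(\epsilon))|\Ac|n},
\]
which proves~(\ref{eq:vol1}).

\begin{thebibliography}{99}

\bibitem{NC} A. Nordio and C.-F. Chiasserini, ``Field reconstruction in sensor networks with coverage holes and packet losses,'' arXiv:1009.0619, 2010.

\bibitem{RD} {\O}. Ryan and M. Debbah, ``Asymptotic behaviour of random Vandermonde matrices with entries on the unit circle,'' arXiv:0802.3570, 2008.

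\bibitem{TW} G. H. Tucci and P. A. Whiting, ``Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices,'' arXiv:1202.3184, 2012.

\bibitem{NCV} A. Nordio, C.-F. Chiasserini, and E. Viterbo, ``On the $d$-dimensional quasi-equally spaced sampling,'' arXiv:0806.3681, 2008.

\bibitem{DTS} M. Dong, L. Tong, and B. M. Sadler, ``Impact of data retrieval pattern on homogeneous signal field reconstruction in dense sensor networks,'' \emph{IEEE Trans. Signal Process.}, vol.~54, 2006.

\bibitem{BSS} J. Batson, D. A. Spielman, and N. Srivastava, ``Twice-Ramanujan sparsifiers,'' \emph{SIAM J. Comput.}, vol.~41, 2012.

\bibitem{ALSW} Z. Allen-Zhu, Y. Li, A. Singh, and Y. Wang, ``Near-optimal discrete optimization for experimental design: a regret minimization approach,'' \emph{Math. Program.}, vol.~186, 2021.

\bibitem{CGSDM} A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi, and L. Mackey, ``Low-rank thinning,'' arXiv:2502.12063, 2025.

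\bibitem{EJJ} E. Ezeunala, A. V. Jha, and H. Jiang, ``Quasi-Monte Carlo beyond Hardy--Krause II: $(1+\varepsilon)n$ samples suffice,'' arXiv:2609.10921, 2026.

\bibitem{FPSS} Y. Fan, J. K. Percus, D. K. Stillinger, and F. H. Stillinger, ``Constraints on collective density variables: one dimension,'' \emph{Phys. Rev. A}, vol.~44, 1991.

\bibitem{TZS} S. Torquato, G. Zhang, and F. H. Stillinger, ``Ensemble theory for stealthy hyperuniform disordered ground states,'' \emph{Phys. Rev. X}, vol.~5, 2015.

\bibitem{Bj} M. Bj\"orklund, ``Stealthy point processes and lattice induction,'' arXiv:2607.25616, 2026.

\bibitem{LK} L. Lotz and M. A. Klatt, ``Persistence of asymptotic variance under transport: from hyperfluctuation to stealthy hyperuniformity,'' arXiv:2605.22803, 2026.

\bibitem{HM} J. M. Hammersley and K. W. Morton, ``A new Monte Carlo technique: antithetic variates,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~52, 1956.

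\bibitem{ALWZ} R. Alweiss, S. Lovett, K. Wu, and J. Zhang, ``Improved bounds for the sunflower lemma,'' \emph{Ann. of Math.}, vol.~194, pp.~795--815, 2021.

\bibitem{FKNP} K. Frankston, J. Kahn, B. Narayanan, and J. Park, ``Thresholds versus fractional expectation-thresholds,'' \emph{Ann. of Math.}, vol.~194, pp.~475--495, 2021.

\bibitem{MNSZ} E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik, ``A second moment proof of the spread lemma,'' arXiv:2209.11347, 2022.

\bibitem{KLP} G. Kuperberg, S. Lovett, and R. Peled, ``Probabilistic existence of regular combinatorial structures,'' \emph{Geom. Funct. Anal.}, vol.~27, 2017.

\bibitem{Ingham} A. E. Ingham, ``Some trigonometrical inequalities with applications to the theory of series,'' \emph{Math. Z.}, vol.~41, 1936.

\bibitem{Kahane} J.-P. Kahane, ``Pseudo-p\'eriodicit\'e et s\'eries de Fourier lacunaires,'' \emph{Ann. Sci. \'Ecole Norm. Sup.}, vol.~79, 1962.

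\bibitem{Ullrich} D. Ullrich, ``Divided differences and systems of nonharmonic Fourier series,'' \emph{Proc. Amer. Math. Soc.}, vol.~80, 1980.

\bibitem{Nik} S. M. Nikol'skii, \emph{Approximation of Functions of Several Variables and Imbedding Theorems}. Springer, 1975.

\bibitem{GS} U. Grenander and G. Szeg\H{o}, \emph{Toeplitz Forms and Their Applications}. University of California Press, 1958.

\bibitem{Bhatia} R. Bhatia, \emph{Matrix Analysis}. Springer, 1997.

\bibitem{Stein} E. M. Stein, \emph{Harmonic Analysis}. Princeton University Press, 1993.

\end{thebibliography}

\end{document}
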